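# Persuading a Learning Agent: How Much Memory Does the Sender Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lin (2023) study a receiver who best responds to the empirical record of each signal. A fixed signaling scheme gains nothing over Bayesian persuasion against this receiver, yet in one of their examples a single bit of memory raises the sender's utility from $1/2$ to $5/8$. We ask how much memory such a gain requires. The sender is a randomized automaton with $M$ memory states that reads the states of the world but not the receiver's actions.

We show that the answer depends on the arithmetic of the receiver's utilities. (1) A permanent gain requires $M$ to be at least the length of the shortest list of states on which two actions tie exactly. This bound is attained. (2) For almost every utility function on $m$ states of the world, the largest regret the sender can inflict in $T$ rounds is of order $\min\{T,\sqrt{TM^{2m-1\pm o(1)}}\}$. With two actions and enough signals, the sender's value therefore jumps at $M=T^{1/(2m-1)}$, from the classic value to that of an unrestricted sender, which we compute. We also solve the example of Chen and Lin for every memory size and number of signals. The main tool is an anti-concentration inequality for Markov chains that needs no mixing assumption.

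## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), the receiver knows how signals are generated. Chen and Lin (2023) consider a repeated version in which the receiver learns what each signal means from the states that accompanied it in the past. They show that the sender can still approach the classic optimal utility, and they remark that a fixed scheme cannot exceed it. They also give an example in which a history-dependent scheme does exceed it, and they ask under what conditions this is impossible.

The scheme in their example is an automaton with two memory states, while a fixed scheme is an automaton with one. This suggests that very little memory is enough to exploit a learner. A small change to the example shows otherwise.

**Example 1.1.** The states $G$ and $B$ are equally likely. For $0<\beta\le1$, the utilities are:

| sender | $G$ | $B$ | | receiver | $G$ | $B$ |
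|---|---|---|---|---|---|---|
| $a$ | 0 | 1 | | $a$ | 1 | 0 |
| $b$ | 1 | 0 | | $b$ | 0 | $\beta$ |

The classic value is $1/2$ for every $\beta$. Chen and Lin take $\beta=1$. Their sender reserves one signal for the alternating sequence $G,B,G,B,\dots$ and earns $5/8$. Our results give the following.

- If $\beta=1$, then $5/8$ is optimal with two memory states, and $2/3$ is optimal with three.
- If $\beta=0.99$, no automaton with fewer than $199$ memory states earns more than $1/2$ in the long run.
- If $\beta=1/\sqrt2$, no finite automaton does. Over $T$ rounds, $T^{1/3-\varepsilon}$ memory states yield only $1/2+o(1)$. With enough signals, $T^{1/3+\varepsilon}$ memory states yield nearly $(1+\beta)/2\approx0.85$, which is the most any sender can get.

**The memory needed to gain forever.** Let $\ell$ be the length of the shortest nonempty list of states on which two actions give the receiver the same total utility. Our first result is that an automaton with fewer than $\ell$ memory states cannot beat the classic value in the long run. This holds for any number of actions and signals and any sender utility. In constant-sum games with two actions, $\ell$ memory states suffice. For almost every receiver, $\ell=\infty$.

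**The memory needed to gain for $T$ rounds.** When exact ties are unavailable, the sender can use near ties. With $m$ states of the world, a list of length $M$ can typically balance two actions to within $M^{-(m-1)}$. Randomizing between two lists with errors of opposite signs turns the accumulated error into a random walk, which stays small for about $M\cdot M^{2(m-1)}$ rounds. Our second result is that this is essentially the best way to inflict regret. The difficulty is that an automaton designed for a given horizon may be reducible and may have arbitrarily small transition probabilities, so limit theorems for Markov chains do not apply uniformly.

**Application: receivers with two actions.** A Bayesian receiver tolerates false positives and false negatives up to one shared budget. We show that an unrestricted sender facing the learner gets that budget twice, once for each kind of mistake. The sender's value jumps from the first benchmark to the second at memory $T^{1/(2m-1)}$. A sender who can read the receiver's actions approaches the second benchmark with memory independent of $T$.

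### 1.1 Related Works

The closest work is Chen and Lin (2023), whose repeated model we use. Lin and Chen (2024) cap the sender's utility against no-swap-regret receivers. Both they and Jain and Perchet (2024) exhibit instances in which a mean-based receiver can be exploited. Sood and Best (2025) show that the classic value is recovered when a frequentist receiver sees a large independent sample from a fixed scheme. The receiver studied here has no regret guarantee, and its samples are dependent. We know of no earlier bound for it in terms of the sender's memory, beyond the case of a fixed scheme.

Exploitation of learners has been studied in auctions (Braverman et al., 2018), matrix games (Deng et al., 2019; Vundurthy et al., 2021; Assos et al., 2024), and contracts (Guruganesh et al., 2024). These works do not study the optimizer's memory. Measuring a strategy by its number of automaton states follows Neyman (1985) and Ben-Porath (1993).

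We use two standard ideas from online learning. An adversary who chooses the states can make a deterministic predictor always wrong, and following the leader loses at most about the number of actions times the best action's loss (see Blum and Mansour, 2007). Our sender cannot choose the states and can only label them.

Our anti-concentration inequality builds on Erdős (1945). Rao (2019) proves Littlewood–Offord inequalities for reversible chains, with constants that depend on the spectral gap. Norris, Peres and Zhai (2014) use loop erasure to prove anti-concentration of hitting times in arbitrary chains. We also erase loops, but our weights are signed and can cancel. The number theory we need is a standard transference argument (Cassels, 1957).

## 2 Model: A Sender with Finite Memory

There are a set $\Omega$ of $m$ states, a prior $\mu$, a finite set $A$ of at least two actions, and a set $S$ of $k\ge2$ signals. The sender's and receiver's utilities are $u,v:A\times\Omega\to[0,1]$. We extend them linearly to vectors $z\in\mathbb R^\Omega$ and write

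$$|z|=\sum_\omega|z(\omega)|,\qquad \hat v(z)=\max_a v(a,z),\qquad d_{ab}=v(a,\cdot)-v(b,\cdot).$$

A *best response* to $z$ is an action attaining $\hat v(z)$. We write $\mathrm{OPT}^{\mathrm{BP}}$ for the classic persuasion value, with ties broken in the sender's favor.

**Assumption 2.1.** We have $\mu_{\min}=\min_\omega\mu(\omega)>0$. Each action is the unique best response to some belief, and $d_{ab}(\omega)\ne0$ for all $a\ne b$ and all $\omega$.

In round $t$, a state $\omega_t\sim\mu$ is drawn independently of the past. The sender sees it and sends $s_t$. The receiver takes an action $a_t$ and then sees $\omega_t$.

**Receiver's behavior.** Let $N_s^{(t)}\in\mathbb Z_{\ge0}^\Omega$ count the states in those of the first $t$ rounds in which $s$ was sent. The action $a_t$ is a uniformly random best response to $N_{s_t}^{(t-1)}$. This is the receiver in Example 4.2 of Chen and Lin (2023).

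**Definition 2.1.** A *scheme with memory $M$* consists of a set of at most $M$ memory states, called *modes*, an initial mode, and a kernel $\pi(s,q'\mid q,\omega)$. In mode $q$ and state $\omega$, the sender draws the signal $s$ and the next mode $q'$ from this kernel.

The probabilities may be arbitrary real numbers. A *scheme with feedback* may also use $a_t$ in choosing the next mode. Schemes have no feedback unless we say so.

**Sender's objective.** Let $\mathrm{OBJ}_T(M,k)$ be the supremum of $\frac1T\mathbb E\sum_{t\le T}u(a_t,\omega_t)$ over schemes with memory $M$. Here the scheme may depend on $T$. Let $\mathrm{OBJ}_\infty(M,k)$ be the supremum, over such schemes, of the $\limsup$ of this average.

**Regret and close rounds.** The receiver's regret telescopes:

$$\sum_s\hat v(N_s^{(T)})-\sum_{t\le T}v(a_t,\omega_t)=\sum_{t\le T}R_t,\qquad R_t=\hat v(N_{s_t}^{(t)})-v(a_t,N_{s_t}^{(t)})\in[0,1].\tag{1}$$

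Let $\mathrm{REG}_T(M,k)$ be the supremum of its expectation over schemes with memory $M$.

Round $t$ is *close* if $|d_{ab}\cdot N_{s_t}^{(t-1)}|\le1$ for some $a\ne b$. If round $t$ is not close, then $a_t$ is still the unique best response to $N_{s_t}^{(t)}$, and $R_t=0$.

## 3 Main Result: The Memory Needed to Exploit a Learning Agent

Define

$$\psi(M)=\min\big\{|d_{ab}\cdot z| : a\ne b,\ z\in\mathbb Z_{\ge0}^\Omega,\ 1\le|z|\le M\big\}.$$

Let $\ell$ be the least $M$ with $\psi(M)=0$, or $\infty$ if there is none.

**Theorem 3.1.** If $M<\ell$, then $\mathrm{OBJ}_\infty(M,k)\le\mathrm{OPT}^{\mathrm{BP}}$ for every $k$ and every $u$. If $\ell<\infty$, $|A|=2$ and $u=1-v$, then $\mathrm{OBJ}_\infty(\ell,2)>\mathrm{OPT}^{\mathrm{BP}}$.

Call $v$ *generic* if for every $\varepsilon>0$ there is $c>0$ such that

$$|d_{ab}\cdot z|\ge c\,|z|^{-(m-1)-\varepsilon}\qquad\text{for all }a\ne b\text{ and }z\in\mathbb Z^\Omega\setminus\{0\}.\tag{2}$$

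Lebesgue-almost every $v$ is generic. Indeed, a given $z$ violates (2) with $c=1$ on a set of measure $O(|z|^{-m-\varepsilon})$, and the Borel–Cantelli lemma applies. By Schmidt (1970), $v$ is also generic if the entries of each $d_{ab}$ are algebraic and linearly independent over $\mathbb Q$.

**Theorem 3.2.** Let $v$ be generic, and fix $k\ge2$ and $0<\varepsilon<1$. There are $c,C>0$ such that

$$c\min\Big\{T,\sqrt{T M^{2m-1-\varepsilon}}\Big\}\le\mathrm{REG}_T(M,k)\le C\min\Big\{T,\sqrt{T M^{2m-1+\varepsilon}}\Big\}.$$

The upper bound holds for all $M$ and $T$. The lower bound holds whenever both are sufficiently large.

**Overview of the proofs.** For a fixed signal and pair of actions, $d_{ab}\cdot N_s^{(t)}$ is a sum of weights along a Markov chain with $M$ vertices. Every simple cycle of this chain has weight at least $\psi(M)$ in absolute value. Section 3.1 shows that this alone prevents the sum from staying near zero. Section 3.2 deduces that close rounds are rare and proves both upper bounds. Section 3.3 constructs the matching schemes.

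### 3.1 Main Idea: Anti-Concentration without Mixing

A *weighted chain* is a finite directed multigraph in which each edge has a positive probability and a real weight. The probabilities leaving a vertex sum to at most one, and the walk stops with the remaining probability. Self-loops count as simple cycles. Let $X_j$ be the total weight of the first $j$ steps, defined as long as the walk has not stopped.

**Lemma 3.3.** Suppose a weighted chain has at most $M$ vertices and every simple cycle has weight of absolute value at least $\psi\in(0,1]$. Then, from any starting vertex,

$$\mathbb E\,\#\{0\le j<T:|X_j|\le1\}\le C_0\frac{\sqrt{MT}}{\psi},$$

where $C_0$ is an absolute constant.

An *excursion* from $q$ is a path from $q$ to its first return to $q$. An excursion may contain many cycles whose weights cancel. The next claim says that a chain cannot arrange this cancellation reliably, however many vertices it has.

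**Claim 3.4.** Under the hypothesis of Lemma 3.3, suppose a return to $q$ is possible. Let $Y$ be the weight of an excursion from $q$, conditional on returning. Then $\Pr[|Y|\ge\psi/5]\ge1/40$.

*Proof.* Let $\theta$ be Gaussian with mean zero and variance $\psi^{-2}$. For a random variable $Y$, put

$$h_Y(\theta)=\mathbb E_Y[1-\cos\theta Y],\qquad F(Y)=\mathbb E_\theta\min\{h_Y(\theta),\tfrac12\}.$$

The functional $F$ is concave in the law of $Y$. We prove by induction on the number of vertices that

$$F(Y)\ge\kappa:=e^{-2}(1-e^{-1/2})>0.053.$$

Decompose the excursion by last exits. Put $q_0=q$, and let $q_1$ be the head of the first edge. While $q_i\ne q$, take the edge by which the path leaves $q_i$ for the last time, and let $q_{i+1}$ be its head. These edges form a simple cycle. Between the cycle edges entering and leaving $q_i\neq q$, the path makes a closed walk at $q_i$ in the chain $G_i$ obtained by deleting $q_0,\dots,q_{i-1}$. Conversely, each simple cycle through $q$, together with such closed walks, gives exactly one excursion.

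By concavity, we may condition on the cycle. Let $w$ be its weight. Path probabilities are products, so the closed walks are conditionally independent. The one at $q_i$ consists of $j$ independent excursions in $G_i$ with probability $(1-\beta_i)\beta_i^j$, where $\beta_i<1$ is the probability of returning to $q_i$ in $G_i$. Ignore indices with $\beta_i=0$. Let $Y_i$ be the weight of one such excursion, and put

$$\lambda_i=\frac{\beta_i}{1-\beta_i},\qquad \Lambda=\sum_i\lambda_i.$$

*Case $\Lambda\le2$.* This includes the base of the induction. All the closed walks are empty with probability $\prod_i(1+\lambda_i)^{-1}\ge e^{-2}$. Hence $h_Y(\theta)\ge e^{-2}(1-\cos\theta w)$, and the right side is below $1/2$. Since $|w|\ge\psi$,

$$F(Y)\ge e^{-2}\big(1-e^{-w^2/(2\psi^2)}\big)\ge\kappa.$$

*Case $\Lambda>2$.* Let $\phi$ and $\phi_i$ be the characteristic functions of $Y$ and $Y_i$, and let $\bar h=\sum_i\lambda_ih_{Y_i}/\Lambda$. Then

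$$|\phi|=\prod_i\frac{1-\beta_i}{|1-\beta_i\phi_i|}\le\prod_i\frac1{1+\lambda_ih_{Y_i}}\le\frac1{1+2\bar h}.$$

Therefore

$$h_Y\ge1-|\phi|\ge\frac{2\bar h}{1+2\bar h}\ge\min\{\bar h,\tfrac12\}\ge\sum_i\frac{\lambda_i}{\Lambda}\min\{h_{Y_i},\tfrac12\}.$$

The last expression is at most $1/2$, and each $G_i$ has fewer vertices than the original chain. So $F(Y)\ge\sum_i\lambda_iF(Y_i)/\Lambda\ge\kappa$. This completes the induction.

Finally,

$$\kappa\le\mathbb E_\theta h_Y(\theta)=\mathbb E\big[1-e^{-Y^2/(2\psi^2)}\big]\le\tfrac1{50}+\Pr[|Y|\ge\psi/5].\qquad\square$$

We also need a standard consequence of the Littlewood–Offord inequality, proved in Appendix A.1.

**Claim 3.5.** Let $(S_i)$ be a random walk whose independent, identically distributed steps have absolute value at least $\rho>0$ with probability at least $p>0$. For every half-open interval $J$ of length $\rho$,

$$\sum_{0\le i<n}\Pr[S_i\in J]\le6\sqrt{n/p}.$$

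*Proof of Lemma 3.3.* We may assume $M\le T$, since otherwise the bound is trivial. Put $n=\lceil T/M\rceil$, and split the visits to each vertex into groups of $n$ consecutive visits. In total, at most $M+T/n\le2M$ groups start before time $T$.

Condition on the history at the start of a group. The values of $X$ at the visits in this group follow a random walk with steps distributed as in Claim 3.4, which is stopped if the chain fails to return. If no return is possible, the group has only one visit. Cover $[-1,1]$ by at most $11/\psi$ half-open intervals of length $\psi/5$. By Claim 3.5, the group contributes $O(\sqrt n/\psi)$ in expectation. Summing over groups gives $O(M\sqrt n/\psi)=O(\sqrt{MT}/\psi)$. $\square$

### 3.2 Upper Bounding: Close Rounds Are Rare

Fix a scheme with memory $M<\ell$, a signal $s$, and actions $a\ne b$. Observe the mode at the start and just after each use of $s$. This gives a weighted chain with edges $(q,\omega,q')$. The probability of such an edge is the probability that, from mode $q$, the signal $s$ is next used in state $\omega$ and leaves the scheme in mode $q'$. Its weight is $d_{ab}(\omega)$.

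A simple cycle has at most $M$ edges, so its weight has absolute value at least $\psi(M)$. Apply Lemma 3.3 and sum over $s,a,b$:

$$\mathbb E\,\#\{\text{close rounds }t\le T\}\le C_0k|A|^2\frac{\sqrt{MT}}{\psi(M)}.\tag{3}$$

By (1), the regret is at most the number of close rounds. Combining (3) with (2) proves the upper bound in Theorem 3.2.

*Proof of the first part of Theorem 3.1.* Fix the scheme. The triples consisting of a round's state, signal and next mode form a finite Markov chain, which almost surely enters a recurrent class. Utilities are bounded, so it suffices to bound the $\limsup$ conditional on each possible history up to entry.

Let $p(\omega,s)$ be the stationary law of the state and signal in this class. Its first marginal is $\mu$, so $p$ describes a classic signaling scheme. Almost surely $N_s^{(t)}/t\to p(\cdot,s)$. Hence, from some round on, $a_t$ is a best response to $p(\cdot,s_t)$.

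Split time into windows of length $n$. Consider a window after that round which contains no close round. In it, each signal is answered by a single action. If $\Gamma$ counts the pairs $(\omega,s)$ in the window, the sender's total utility there is at most

$$n\,\mathrm{OPT}^{\mathrm{BP}}+|\Gamma-np|.$$

By the ergodic theorem, $\mathbb E|\Gamma-np|\le\varepsilon_nn$ for every window after entry, where $\varepsilon_n\to0$. By (3), the expected number of windows containing a close round is $O(\sqrt T)$. So the $\limsup$ is at most $\mathrm{OPT}^{\mathrm{BP}}+\varepsilon_n$. Let $n\to\infty$. $\square$

### 3.3 Lower Bounding: Keeping a Signal Near a Tie

*Proof of the second part of Theorem 3.1.* Let $d=d_{ab}$, and choose states $w_1,\dots,w_\ell$ with $\sum_i d(w_i)=0$. In mode $i$, if the state is $w_i$, send $s_1$ and advance cyclically to the next mode. Otherwise send $s_2$ and stay.

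Every pass through the list begins at a tie, where the expected value of $R_t$ is $|d(w_1)|/2>0$. Passes occur at a positive rate, so the expected regret is at least $cT-o(T)$ for some $c>0$. Since $|d\cdot N_{s_1}^{(T)}|\le\ell$,

$$\mathbb E\sum_s\hat v(N_s^{(T)})\le\mathbb E\,\hat v\Big(\sum_sN_s^{(T)}\Big)+\ell=T\hat v(\mu)+o(T).$$

By (1), the sender's average utility is at least $1-\hat v(\mu)+c-o(1)$. The classic value is $1-\hat v(\mu)$. $\square$

For generic $v$ we replace the list by two words that almost balance. A *word* is a sequence of states, which we call its *letters*. Given $d=d_{ab}$, the *weight* of a word is the sum of $d$ over its letters. The following transference statement is proved in Appendix A.2.

**Claim 3.6.** Let $v$ be generic and $0<\nu<m-1$. For all large $H$ and every $y\in\mathbb R^\Omega$, there is $z\in\mathbb Z^\Omega$ with $\|z-y\|_\infty\le H$ and $|d\cdot(z-y)|\le H^{-\nu}$.

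**Lemma 3.7.** Let $v$ be generic, let $x$ be a full-support belief with $d\cdot x=0$, and let $0<\nu<m-1$. For all large $L$ there are a word $W$ of length $L$ and words $V^+,V^-$ of length $o(L)$ such that:

1. any $i$ consecutive letters of $W$ have count vector $ix+O(1)$;
2. a letter $\omega$ of $W$ has $d(\omega)<0$ if the letters before it have positive total weight, and $d(\omega)>0$ otherwise;
3. $WV^+$ has weight in $(0,L^{-\nu}]$, and $WV^-$ has weight in $[-L^{-\nu},0)$.

*Proof.* Let $x^+$ and $x^-$ be $x$ conditioned on $d>0$ and on $d<0$. For each sign, fix a sequence whose first $j$ letters have counts $jx^\pm+O(1)$. Always emitting the letter furthest behind its target produces such a sequence.

Merge the two sequences according to rule 2 to obtain $W$. Every prefix has weight in $[-1,1]$. If a prefix of length $i$ uses $i^+$ and $i^-$ letters from the two sequences, then $i^++i^-=i$ and $i^+d\cdot x^++i^-d\cdot x^-=O(1)$. Solving these equations shows that its counts are $ix+O(1)$. This proves part 1.

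Let $w$ be the weight of $W$. Choose $\nu<\nu'<m-1$ and $H=L/\log L$. Apply Claim 3.6, with exponent $\nu'$, to

$$y^\pm=\frac{2H}{\min_\omega x(\omega)}\,x+\frac{\pm2H^{-\nu'}-w}{d\cdot d}\,d.$$

For large $L$, the resulting vectors $z^\pm$ are nonnegative and have norm $O(H)$. They satisfy $H^{-\nu'}\le\pm(w+d\cdot z^\pm)\le3H^{-\nu'}\le L^{-\nu}$. Let $V^\pm$ be any words with counts $z^\pm$. $\square$

**The stream.** Concatenate independent *blocks*, each equal to $WV^+$ or $WV^-$, with probabilities that make the expected weight zero. Call the resulting infinite word the *stream*. Generating it requires remembering one of at most $2L$ positions. The weight $Z_j$ of the first $j$ blocks is a mean-zero random walk with variance at most $jL^{-2\nu}$.

Call a letter $\omega$ of the stream *misleading* if the total weight before it is nonzero and has the sign opposite to $d(\omega)$. Fix an integer $r\ge1$ and put $\rho=\psi(r)/3>0$. Call a block *aligned* if the total weight before it is in $[-\rho,\rho]$. Then:

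$$\text{in an aligned block, the non-misleading letters of $W$ are more than $r$ apart.}\tag{4}$$

Indeed, by rule 2, such a letter follows a prefix of $W$ with weight in $[-\rho,\rho]$. Two distinct prefixes whose lengths differ by at most $r$ have weights differing by at least $\psi(r)>2\rho$.

*Proof of the lower bound in Theorem 3.2.* We first find a full-support belief $x$ with exactly two best responses $a,b$. Take a segment joining two full-support beliefs with different unique best responses. Choose it to avoid all intersections of two distinct indifference hyperplanes. At a point of the segment with several best responses, their utility vectors are collinear. There cannot be three, because the middle one would never be uniquely optimal.

Build the stream for $x$ and $d=d_{ab}$, with $\nu=m-1-\varepsilon/2$ and $L=\lfloor\min\{M,\sqrt T\}/2\rfloor$. The scheme sends $s_1$ and advances when the state equals the next letter of the stream. Otherwise it sends $s_2$. It has at most $2L\le M$ modes.

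The first $i$ letters have counts $ix+O(1)+o(1)\,i$, where $o(1)\to0$ as $L\to\infty$. So, for large $L$, the receiver answers $s_1$ only with $a$ or $b$, apart from a bounded number of initial letters.

Consider the copy of $W$ in an aligned block. At its start, $\hat v(N_{s_1})\le v(a,N_{s_1})+\rho$. The regret incurred on its letters is therefore at least

$$\sum_t\big(v(a,\omega_t)-v(a_t,\omega_t)\big)-\rho.$$

Apart from the initial letters, a misleading letter contributes $\max\{d(\omega_t),0\}$. By (4) and part 1 of Lemma 3.7, the regret on this copy is at least

$$L\sum_\omega x(\omega)\max\{d(\omega),0\}-2L/r-O(1).$$

For a large fixed $r$ and all large $L$, this is at least $c_1L$ with $c_1>0$.

Put $n=\lfloor\mu_{\min}T/(4L)\rfloor$. Conditional on the stream, the first $n$ blocks take at most $T/2$ rounds in expectation. They therefore finish by round $T$ with probability at least $1/2$. Since every $R_t$ is nonnegative, the expected regret is at least $c_1LG/2$, where $G=\sum_{j<n}\Pr[|Z_j|\le\rho]$.

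By Chebyshev's inequality, each $Z_j$ with $j<n$ has absolute value at most $2L^{-\nu}\sqrt n$ with probability at least $3/4$. By the strong Markov property at first entry, any interval of length $\rho$ receives at most $G$ of these visits in expectation. Hence

$$G\ge\frac{3n/4}{1+4L^{-\nu}\sqrt n/\rho}.$$

The expected regret is thus at least a constant times $\min\{T,\sqrt{TL^{2m-1-\varepsilon}}\}$. If $M\le\sqrt T$, this is the claimed bound. Otherwise it is of order $T$, because $2m-1-\varepsilon>2$. $\square$

## 4 Application: Persuading a Receiver with Two Actions

Let $A=\{a,b\}$ and $d=d_{ab}$. Let $\Omega^+$ and $\Omega^-$ be the sets of states where $d>0$ and $d<0$. A *mistake* is an action that is not the receiver's best in the realized state.

An outcome is described by a vector $0\le\eta\le\mu$, where $\eta(\omega)$ is the probability that the state is $\omega$ and a mistake is made. The sender's utility is $U(\eta)=U(0)+g\cdot\eta$, where $g(\omega)\in[-1,1]$ is its gain from a mistake in state $\omega$. Define

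$$D^\pm(\eta)=\sum_{\omega\in\Omega^\pm}\eta(\omega)|d(\omega)|,\qquad I=\min\{D^+(\mu),D^-(\mu)\}>0.$$

The receiver loses $D^+(\eta)+D^-(\eta)$ relative to full information, and the better constant action loses $I$. With two actions, following recommendations is optimal exactly when it is at least as good as both constant actions. Thus

$$\mathrm{OPT}^{\mathrm{BP}}=\max\{U(\eta):0\le\eta\le\mu,\ D^+(\eta)+D^-(\eta)\le I\}.$$

The benchmark for the learning receiver is

$$\mathrm{OPT}^{\mathrm{L}}=\max\{U(\eta):0\le\eta\le\mu,\ D^+(\eta)\le I,\ D^-(\eta)\le I\}.$$

To compare the two, let $\bar\eta=\mu\,\mathbb 1[g>0]$ be the sender's favorite outcome. In both programs we may assume $\eta\le\bar\eta$. Every such optimum of the second program has $D^\pm(\eta)=\min\{I,D^\pm(\bar\eta)\}$. So $\mathrm{OPT}^{\mathrm L}>\mathrm{OPT}^{\mathrm{BP}}$ exactly when these two numbers sum to more than $I$. Equivalently, the sender wants mistakes of both kinds and cannot obtain $\bar\eta$ from a Bayesian receiver.

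### 4.1 The sender's value jumps at memory $T^{1/(2m-1)}$

**Theorem 4.1.** Let $|A|=2$, let $v$ be generic, and let $\varepsilon>0$.

1. Every sender, even with unlimited memory and feedback, has expected average utility at most $\mathrm{OPT}^{\mathrm L}+k/(IT)$.
2. If $1\le M_T\le T^{1/(2m-1)-\varepsilon}$, then $\lim_{T\to\infty}\mathrm{OBJ}_T(M_T,k)=\mathrm{OPT}^{\mathrm{BP}}$ for every $k\ge2$.
3. If $M_T\ge T^{1/(2m-1)+\varepsilon}$, then $\lim_{k\to\infty}\liminf_{T\to\infty}\mathrm{OBJ}_T(M_T,k)=\mathrm{OPT}^{\mathrm L}$.
4. There is a scheme with feedback, with finitely many modes and signals, whose expected average utility is at least $\mathrm{OPT}^{\mathrm L}-\varepsilon$ for all large $T$.

*Proof.* We use two observations, both versions of the robustification argument of Chen and Lin (2023).

First, suppose $\eta$ satisfies the constraints of either program with $I+\delta$ in place of $I$. Then $\eta I/(I+\delta)$ is feasible, so $U(\eta)$ exceeds the program's value by at most $\delta/I$.

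Second, suppose $0\le\eta'\le\mu'\le\mu$ and

$$D^+(\eta')+D^-(\eta')<\min\{D^+(\mu'),D^-(\mu')\}.\tag{5}$$

Select each round independently with probability $\mu'(\omega_t)/\mu(\omega_t)$. In selected rounds, use two dedicated signals to recommend actions, recommending a mistake with probability $\eta'(\omega_t)/\mu'(\omega_t)$. By (5), $d\cdot N_s^{(t)}$ has positive drift for the recommendation $a$ and negative drift for the recommendation $b$. By the law of large numbers, the expected number of disobeyed recommendations is $o(T)$.

*Part 1.* Let $\eta$ be the expected frequency of mistakes. Fix $s$, and let $\tau\le T$ be the last round, if any, in which $s$ is answered by $a$. Then $d\cdot N_s^{(\tau-1)}\ge0$, so

$$D^-(N_s^{(\tau)})\le D^+(N_s^{(T)})+1.$$

The vector $N_s^{(\tau)}$ includes every mistake made on $\Omega^-$ under $s$. Summing over $s$ and taking expectations gives $D^-(\eta)\le D^+(\mu)+k/T$. Also $D^-(\eta)\le D^-(\mu)$, so $D^-(\eta)\le I+k/T$. The same bound holds for $D^+(\eta)$ by symmetry. Now use the first observation.

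*Part 2.* By (1), the receiver's expected total utility falls short of that of either constant action by at most $\mathrm{REG}_T(M_T,k)$. This is $o(T)$ by Theorem 3.2. So $D^+(\eta)+D^-(\eta)\le I+o(1)$, and the first observation gives the upper bound. For the lower bound, scale a classic optimum down slightly and use the second observation with $\mu'=\mu$.

*Part 3.* The upper bound follows from part 1. For the lower bound, choose $\eta$ with $0<\eta<\mu$ in every coordinate, $D^\pm(\eta)<I$, and $U(\eta)$ arbitrarily close to $\mathrm{OPT}^{\mathrm L}$.

Put $\lambda=\min\{D^+(\eta),D^-(\eta)\}$, and define $\xi=\lambda\eta/D^\pm(\eta)$ on $\Omega^\pm$. Then $0<\xi\le\eta$ and $d\cdot\xi=0$. The vectors $\eta'=\eta-\xi$ and $\mu'=\mu-\xi$ satisfy (5), because its two sides equal $\max\{D^+(\eta),D^-(\eta)\}-\lambda$ and $I-\lambda$.

*Divert* each round independently with probability $\xi(\omega_t)/\mu(\omega_t)$, and handle the other rounds by the second observation. The sender would obtain $U(\eta)-o(1)$ if every diverted round produced a mistake. The states in diverted rounds are independent with law $x=\xi/|\xi|$.

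Fix $n$, and build the stream for $x$ with $r=n$. Choose $\nu<m-1$ so that $(1+2\nu)\big(\frac1{2m-1}+\varepsilon\big)>1$. We feed the same stream to $n$ signals $s_1,\dots,s_n$ with different delays, and keep one spare signal $s_0$.

Play proceeds in phases. In phase $j$, each signal $s_i$ with $1\le i\le\min\{j,n\}$ waits for letter $j-i+1$ of the stream. In a diverted round, send the first signal that is still waiting for the current state; that signal then stops waiting. If there is no such signal, send $s_0$. The phase ends when no signal is waiting.

The scheme stores one position in the stream, the last $n$ letters, and the set of waiting signals. It needs $n+3$ signals and at most $2L(2m+2)^n$ modes. We may therefore take $L=\lfloor M_T/(2(2m+2)^n)\rfloor$.

Each phase from the $n$th onward lasts at least $n$ rounds. So at most $P=\lceil T/n\rceil+n$ phases start by round $T$, and it suffices to count diverted rounds without a mistake in the first $P$ phases. Below, $n$ is fixed and $o(\cdot)$ refers to $\min\{L,T\}\to\infty$. The constants in $O(\cdot)$ do not depend on $n$.

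- *Rounds using $s_0$.* Suppose the $n$ letters of a phase lie in one copy of $W$. The phase then needs $nx(\omega)+O(1)$ occurrences of each $\omega$. Measured in diverted rounds, each of these $m$ waiting times has mean $n+O(1)$ and variance $O(n)$. Their maximum has mean $n+O(\sqrt n)$, so $s_0$ is used $O(\sqrt n)$ times in expectation. There are at most $n+(P/L)(n+o(L))=o(P)$ other phases, each with $O(n)$ diverted rounds in expectation. The total is $O(T/\sqrt n)+o(T)$.

- *Rounds using $s_1,\dots,s_n$.* The record of each of these signals is a prefix of the stream, so every misleading letter produces a mistake. Suppose all blocks meeting the first $P$ letters are aligned. By (4), at most $P/n+o(P)$ of these letters are not misleading. They account for at most $T/n+o(T)$ rounds.

By Kolmogorov's maximal inequality, one of those blocks fails to be aligned with probability at most $PL^{-1-2\nu}/\rho^2$. This tends to zero by the choice of $\nu$. The expected average utility is therefore at least $U(\eta)-O(n^{-1/2})-o(1)$. Let $T\to\infty$, and then $n\to\infty$.

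*Part 4.* Use the same construction, but choose the end of each block by feedback. If the receiver answers the first letter of block $j+1$, sent under $s_1$, with $a$, then $Z_j\ge0$. In that case end the block with $V^-$. Otherwise $Z_j\le0$, and we end it with $V^+$. This doubles the number of modes.

By induction, $|Z_j|\le L^{-\nu}$ for all $j$. So every block is aligned once $L$ is large. The two counts above still hold, because the letters of a phase are fixed when it starts. Choose $\eta$, then a large $n$, and then a large fixed $L$. $\square$

### 4.2 An example where the value is known for every memory size

We return to Example 1.1 with $\beta=1$. It is not generic, and random tie-breaking affects its value.

**Theorem 4.2.** In this instance, for all $M\ge1$ and $k\ge2$,

$$\mathrm{OBJ}_\infty(M,k)=\frac34-\frac1{4\min\{M,\,2k-1\}}.$$

With $k$ signals, no sender exceeds $\frac34-\frac1{4(2k-1)}$ in the long run, even with unlimited memory and feedback.

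The cases $M=1$ and $M=2$ give the classic value $1/2$ and the value $5/8$ of Chen and Lin's scheme. The proof uses the following claim.

**Claim 4.3.** Let $h_t$ be determined by the first $t$ rounds and take values in a fixed set of at most $n$ integers. Call round $t$ a *move* if $\omega_t=G$ and $h_t=h_{t-1}+1$, or if $\omega_t=B$ and $h_t=h_{t-1}-1$. Suppose the expected number of other changes of $h$ is $o(T)$. Then the expected number of moves is at most $(1-1/n)T+o(T)$.

*Proof.* Let $p_j$ be the expected number of rounds with $h_{t-1}=j$. The expected numbers of moves from $j$ to $j+1$ and from $j+1$ to $j$ are at most $p_j/2$ and $p_{j+1}/2$, respectively. They differ by $o(T)$, so their sum is at most $\min\{p_j,p_{j+1}\}+o(T)$.

Let $j^*$ maximize $p_j$. Charging each pair $\{j,j+1\}$ to its member farther from $j^*$ gives

$$\sum_j\min\{p_j,p_{j+1}\}\le T-p_{j^*}\le(1-1/n)T.\qquad\square$$

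*Proof of Theorem 4.2.* Let $X_s=N_s(G)-N_s(B)$, so that $\hat v(N_s)=(|N_s|+|X_s|)/2$. The increment $R_t$ vanishes except at a tie, where its expectation is $1/2$. Let $K_T$ count the rounds in which $\operatorname{sgn}X_{s_t}\in\{-1,0,1\}$ changes. For each signal, these changes alternate between leaving zero and returning to it. By (1), the sender's expected total utility is

$$\frac T2+\frac14\mathbb EK_T-\frac12\mathbb E\sum_s|X_s^{(T)}|+O(1).\tag{6}$$

*The scheme.* Put $n=\min\{M,2k-1\}$. The modes are $n$ consecutive integers in $[-(k-1),k-1]$, including the initial mode $0$. The scheme moves up on $G$ and down on $B$ whenever it can. A move between $i-1$ and $i$, or between $-(i-1)$ and $-i$, sends $s_i$, for $1\le i\le k-1$. A blocked move sends $s_0$.

In mode $j$, the signals $s_1,\dots,s_{|j|}$ have $X_{s_i}=\operatorname{sgn}j$, and the later signals have $X_{s_i}=0$. So every move changes a sign. The stationary law of the mode is uniform, which gives $\mathbb EK_T\ge(1-1/n)T-o(T)$. Also, $X_{s_0}$ differs from a simple random walk by a bounded amount, so the sum in (6) has expectation $O(\sqrt T)$. This proves the lower bound.

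*The bound in $k$.* For any sender, put

$$h=\sum_s\operatorname{sgn}X_s-\operatorname{sgn}\sum_sX_s.$$

Then $|h|\le k-1$. The last term is the sign of a simple random walk and changes $O(\sqrt T)$ times in expectation. In all other rounds, $h$ changes exactly when $K_T$ counts the round, and each such change is a move. Apply Claim 4.3 with $n=2k-1$, and then (6).

*The bound in $M$.* Condition on the history up to the time the mode enters a recurrent class. Call $s$ *tracked* if every closed walk in this class leaves $X_s$ unchanged. For a tracked signal, $X_s$ is from then on a function of the mode. So $h=\sum_{s\text{ tracked}}\operatorname{sgn}X_s$ takes at most $M$ values. By Claim 4.3, tracked signals contribute at most $(1-1/M)T+o(T)$ to $\mathbb EK_T$.

If $s$ is not tracked, then by strong connectivity every mode in the class has an excursion that changes $X_s$. Apply Claim 3.5 to the visits to each mode. It shows that $X_s=0$ in only $O(\sqrt T)$ rounds in expectation, so $s$ contributes $O(\sqrt T)$ to $\mathbb EK_T$. Equation (6) completes the proof. $\square$

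## 5 Conclusion and Discussion

One bit of memory suffices in the example of Chen and Lin because two states cancel exactly in the receiver's utility. For almost every receiver, a sender with a fixed finite memory who does not read actions is held to the classic value in the long run. With two actions, the full gain returns once the sender has enough signals and either about $T^{1/(2m-1)}$ memory states or access to the receiver's actions.

Our results concern the exact empirical best responder, and two questions remain open for it. First, the bound (3) holds whenever $M<\ell$, but we have matched it only for generic utilities. Second, with three or more actions, Theorem 3.2 determines the regret but not the sender's finite-horizon value. Small regret does not imply obedience in that case, and the exploitation studied by Lin and Chen (2024) and Jain and Perchet (2024) becomes relevant.

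## A Missing Proofs from Section 3

### A.1 Proof of Claim 3.5

Erdős (1945) proved the following. If $K$ real numbers each have absolute value at least $\rho$, then a uniformly random subset sum lies in a given half-open interval of length $\rho$ with probability at most $\binom{K}{\lfloor K/2\rfloor}2^{-K}$. This is at most $(K+1)^{-1/2}$.

Let $(\tilde S_j)$ be the walk that keeps each step independently with probability $1/2$. Among the first $j$ proposed steps, let $K$ be the number of absolute value at least $\rho$. It is binomial with success probability at least $p$. Condition on all the proposed steps and on which of the smaller ones are kept. Erdős's bound and Jensen's inequality give

$$\Pr[\tilde S_j\in J]\le\mathbb E\big[(K+1)^{-1/2}\big]\le\Big(\mathbb E\frac1{K+1}\Big)^{1/2}\le\frac1{\sqrt{p(j+1)}}.$$

The variable $\tilde S_j$ has the law of $S_{B_j}$, where $B_j$ counts heads in the first $j$ tosses of an independent fair coin. For $i<n$,

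$$\sum_{j<2n}\Pr[B_j=i]\ge\Pr[B_{2n-1}\ge i]\ge\tfrac12.$$

Hence

$$\sum_{i<n}\Pr[S_i\in J]\le2\sum_{j<2n}\Pr[\tilde S_j\in J]\le4\sqrt{2n/p}\le6\sqrt{n/p}.\qquad\square$$

### A.2 Proof of Claim 3.6

For $h\ge1$, consider the symmetric convex body

$$\mathcal K=\{z\in\mathbb R^\Omega:\|z\|_\infty\le h,\ |d\cdot z|\le h^{-(m-1)}\}.$$

Its volume is bounded below by a positive constant independent of $h$. Let $\lambda_i$ be the least $\lambda$ such that $\lambda\mathcal K$ contains $i$ linearly independent integer vectors. Minkowski's second theorem states that $\lambda_1\cdots\lambda_m\operatorname{vol}(\mathcal K)\le2^m$.

Applying (2) to a nonzero integer vector in $\lambda_1\mathcal K$ gives

$$\lambda_1h^{-(m-1)}\ge c\,(m\lambda_1h)^{-(m-1)-\varepsilon}.$$

Since $\varepsilon$ is arbitrary, $\lambda_1\ge h^{-o(1)}$ as $h\to\infty$. Minkowski's theorem then gives $\lambda_m\le h^{o(1)}$.

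Express $y$ in a basis of $\mathbb R^\Omega$ made of integer vectors in $\lambda_m\mathcal K$, and round the coefficients to integers. This produces $z\in\mathbb Z^\Omega$ with $z-y\in m\lambda_m\mathcal K$. Thus, uniformly in $y$,

$$\|z-y\|_\infty\le h^{1+o(1)},\qquad|d\cdot(z-y)|\le h^{-(m-1)+o(1)}.$$

Take $h=H^\alpha$ with $\nu/(m-1)<\alpha<1$. $\square$
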